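# How Large a Constant Torque Can the Geometric $L_1$ Adaptive Attitude Controller Reject?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the geometric $L_1$ adaptive attitude controller of Kotaru, Edmonson and Sreenath, with known inertia and an unknown constant body torque. We show that the way it transports the uncertainty between frames gives it a finite torque capacity, even with unlimited actuators. For spherical inertia and a scalar adaptation gain $\gamma$, under explicit conditions on the gains and the projection set, we find the capacity exactly. Below it the vehicle tracks from almost every initial state, and above it the tracking equilibrium is unstable. For large $\gamma$ and suitably sized projection sets, we find the capacity to leading order for axisymmetric vehicles, and for every vehicle whose adaptation gain matrix is proportional to its inertia. In these cases it grows like $\sqrt\gamma$. Beyond the capacity, for spherical inertia, large $\gamma$ and no projection, we construct periodic solutions with nearly zero rate error and an attitude error close to $180^\circ$.

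## I. Introduction

Adaptive attitude controllers are used on quadrotors to cancel torques that the model omits. The simplest such torque is constant in the body frame. On a vector space its size does not affect stability, because it drops out of the error equations.

The geometric $L_1$ controller of [1] runs a reference model on $SO(3)$ and compares its estimate with the torque *transported to the frame of that model*. In that frame a constant torque is no longer constant. This leaves a term in the Lyapunov derivative, which [1] bounds by a constant. We ask what this term does: which constant torques does the controller reject?

### A. Related Work

The controller in [1] combines the $L_1$ architecture [2] with geometric tracking control [3]. Its analysis gives a residual bound on the error between the vehicle and the reference model. It does not give convergence to the desired attitude. The later $\mathcal L_1$Quad design [4] uses a predictor on velocities only, and proves tube bounds for restricted initial errors.

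Geometric PID controllers reject biases that are constant in the frame of their integrator [5]–[7]. Zhang, Sarlette and Ling [7] add a Lie bracket to the integrator when the bias is constant in another frame, and we borrow this idea in Section IV-D. The closest stability result is [8, Proposition 1], which treats state-dependent biases by a Lyapunov function with a cross term. Its conditions are only sufficient. They also require the derivative gain to exceed the integral gain, which excludes fast adaptation.

The linear mechanism found below is classical in mechanics. Circulatory forces destabilize oscillators with equal frequencies, as in Merkin's theorem and Nicolai's paradox [9]–[11]. To our knowledge it has not been identified in this controller.

### B. Challenges

An exact global threshold needs a Lyapunov function that works on all of $SO(3)$, right up to the linear stability boundary. For non-spherical inertia, the frequencies of the adaptation loop depend on the attitude error and can coincide. The undesired equilibria are not isolated, and the projection operator is not smooth.

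### C. Contribution

For known inertia and constant torque, and under the gain and projection conditions stated in Section IV, the contributions are the following.

1. For spherical inertia, we prove that the thresholds for linear stability and almost global tracking coincide, and give their value.
2. For general inertia and fast adaptation, we give a modal test for almost global tracking. It is asymptotically sharp for axisymmetric vehicles with scalar gain, and for all vehicles with gain proportional to the inertia.
3. For spherical inertia, we construct wrong-attitude periodic solutions beyond the threshold.
4. For scalar gain and no projection, we show that one added term removes the limit.

### D. Organization

Section II recalls the controller, and Section III shows that its capacity is finite. Section IV states the main results. Section V evaluates the threshold numerically, and Section VI concludes. The longer proofs are in the Appendix.

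## II. Geometric $L_1$ Attitude Control Revisited

Let $R$, $\hat R$ and $R_d$ be the attitudes of the vehicle, the reference model and an arbitrary smooth desired trajectory. The inertia $J$ is known, and $\theta\in\mathbb R^3$ is the constant body torque. We write $\lambda_m$ and $\lambda_M$ for the least and greatest eigenvalues. Define
$$Q=R^T\hat R,\qquad E=R_d^T\hat R,\qquad K=Q^TJ^{-1}Q,$$
$$e=\tfrac12(Q-Q^T)^\vee,\qquad \hat e=\tfrac12(E-E^T)^\vee,\qquad z=\hat\theta-Q^T\theta .$$

| Here | $e,\ \omega,\ z$ | $\hat e,\ \hat\omega$ | $k,\ d,\ \hat k$ | $JK$ | $\eta$ |
|---|---|---|---|---|---|
| In [1] | $\tilde e_R,\ \tilde e_\Omega,\ \tilde\theta$ | $\hat e_R,\ \hat e_\Omega$ | $\tilde k_R,\ \tilde k_\Omega,\ \hat k_R$ | $\mathrm P$ | $C(s)\hat\theta$ |

With the filter $C(s)=a/(s+a)$, the closed loop of [1, Section IV and Appendix B] is a cascade. The *prediction system* is
$$\begin{aligned}\dot Q&=Q\omega^\times, & J\dot\omega&=-ke-d\omega+JKz,\\ \dot{\hat\theta}&=\Gamma y-\lambda\Gamma\hat\theta, & y&=-K(J\omega+ce).\end{aligned}\tag{1}$$
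It drives the filter and the reference model,
$$\dot\eta=a(\hat\theta-\eta),\qquad \dot E=E\hat\omega^\times,\qquad J\dot{\hat\omega}=-\hat k\hat e-d\hat\omega+JK\hat\theta-\eta .\tag{2}$$
The tracking errors of the vehicle are $R_d^TR=EQ^T$ and $e_\Omega=Q(\hat\omega-\omega)$.

The gain $\Gamma$ is symmetric positive definite, and all scalar gains are positive. **We assume $c<d$ throughout**, as the proof in [1] also requires.

Without projection, $\lambda=0$. With the $\Gamma$-projection [12] for balls of radii $b<b_1$,
$$\lambda=\frac{(|\hat\theta|^2-b^2)_+}{b_1^2-b^2}\cdot\frac{(\hat\theta^T\Gamma y)_+}{\hat\theta^T\Gamma\hat\theta}.$$
In that case we always assume $|\theta|<b$, and restrict the state to the invariant set $|\hat\theta|\le b_1$. The vector field is locally Lipschitz, and it is smooth where $|\hat\theta|<b$.

For $\Psi(Q)=\frac12\operatorname{tr}(I-Q)$ and $D=\frac12(\operatorname{tr}(Q)I-Q^T)$, we use the standard facts [3]
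$$\dot\Psi=e\cdot\omega,\qquad \dot e=D\omega,\qquad \|D\|\le1,\qquad |e|^2=\Psi(2-\Psi).\tag{3}$$
Thus $e$ vanishes exactly at $I$ and at the half-turns.

The *target* is the equilibrium $Q=E=I$, $\omega=\hat\omega=0$, $\hat\theta=\eta=\theta$. We say that $\theta$ is **rejected** if the target is locally exponentially stable and attracts almost every initial state of (1)–(2). For those states, $R_d^TR\to I$ and $e_\Omega\to0$.

## III. Effect of a Constant Torque on the Prediction System

Differentiating $z$ gives
$$\dot z=\dot{\hat\theta}+\omega\times Q^T\theta.\tag{4}$$
Put $Q=\exp(x^\times)$ and linearize (1) at the target. Eliminating $z$ yields
$$J\dddot x+d\ddot x+(kI+\Gamma+\theta^\times)\dot x+c\,\Gamma J^{-1}x=0.\tag{5}$$
For large $\Gamma$, the velocity $\dot x$ behaves as a lightly damped oscillator. The torque adds the skew-symmetric, or circulatory, term $\theta^\times$ to its stiffness.

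**Proposition 1.** *For every $J$, every choice of gains and every unit vector $n$, the target is linearly unstable for $\theta=\rho^2n$ when $\rho$ is large enough.*

*Proof.* Substitute $s=\rho\tilde s$ in the characteristic polynomial of (5) and divide by $\rho^9$. The result converges to
$$\det(J\tilde s^3+n^\times\tilde s)=\tilde s^5(\tilde s^4\det J+n^TJn),$$
which has two roots with positive real part. ∎

## IV. Torque Capacity of the Controller

### A. Exact Capacity for Spherical Inertia

**Theorem 1.** *Let $J=jI$ and $\Gamma=\gamma I$, with $c\gamma\ge kd$. Suppose that there is no projection, or that $b\ge|\theta|+cd/j$. Define*
$$\boxed{\;\theta_*=\frac{d(k+\gamma)-c\gamma}{\sqrt{j(k+\gamma)}}\;}\tag{6}$$
*If $|\theta|<\theta_*$, then $\theta$ is rejected. If $|\theta|>\theta_*$, then the target is unstable.*

*Proof.* See Appendix B. ∎

The threshold does not depend on the filter bandwidth or on the desired trajectory.

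### B. General Inertia under Fast Adaptation

Fix symmetric positive definite matrices $J$ and $G$ and the scalar gains, and set
$$\Gamma=\gamma G,\qquad \theta=\sqrt\gamma\,\vartheta .$$
A *mode at $Q$* is a pair $\nu>0$, $\sigma\in\mathbb C^3\setminus\{0\}$ with $KGKJ\sigma=\nu^2\sigma$. We call $\vartheta$ *damped at $Q$* if every mode satisfies
$$\big|\operatorname{Im}\,(KJ\sigma)^*(\sigma\times Q^T\vartheta)\big|<\nu\operatorname{Re}\,\sigma^*(dI-cD)\sigma .\tag{7}$$
The right side is at least $\nu(d-c)|\sigma|^2$. If $\nu^2$ is a simple eigenvalue, then $\sigma$ is real up to a phase and the left side vanishes. Hence only repeated frequencies restrict $\vartheta$.

**Theorem 2.** *Fix a compact set $\Theta\subset\mathbb R^3$ and constants $\beta>\max_\Theta|\vartheta|$, $\psi_0<2$ and $r>0$. There are $\gamma_0$ and $b_0$ such that (a) and (b) hold whenever $\gamma\ge\gamma_0$, $\vartheta\in\Theta$ and the projection radii satisfy*
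$$|\theta|+b_0\le b<b_1\le\beta\sqrt\gamma.\tag{8}$$

*(a) Suppose that every point of $\Theta$ is damped at $I$. Then the target is exponentially stable. If $\Psi(Q(0))\le\psi_0$ and $|\omega(0)|\le r$, then for every $\hat\theta(0)$ and $\eta(0)$, and almost every $(E(0),\hat\omega(0))$, the solution converges to the target.*

*(b) Suppose that every point of $\Theta$ is damped at $I$ and at every half-turn. Then $\theta$ is rejected.*

*(c) Conversely, if for a given $\vartheta$ some mode at $I$ strictly reverses (7), then the target is unstable for all large $\gamma$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *For fixed $\vartheta$, large $\gamma$ and radii as in (8), the following hold.*

1. *Let $J=\operatorname{diag}(J_1,J_1,J_3)$ with $J_3\ne J_1$, and let $G=I$. Then $\theta$ is rejected if*
$$|\theta_3|<(d-c)\sqrt{\gamma/J_1}.$$
*The target is unstable if this inequality is strictly reversed.*
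2. *Let $J$ be arbitrary and $G=J$. Then $\theta$ is rejected if $|\theta|<(d-c)\sqrt\gamma$. The target is unstable if this inequality is strictly reversed.*
3. *For arbitrary $J$ and $G$, $\theta$ is rejected if $|\theta|<(d-c)\sqrt{\lambda_m(\Gamma)/\lambda_M(J)}$.*
4. *If $J^{-1}G$ has distinct eigenvalues, then the conclusion of Theorem 2(a) holds for every $\vartheta$.*

*Proof.* For $\sigma=\sigma_1+i\sigma_2$ and real $v$, we have $\sigma^*(\sigma\times v)=2i\,v\cdot(\sigma_1\times\sigma_2)$. Over unit $\sigma$, its largest modulus is $|v|$. Over unit $\sigma$ orthogonal to $\mathbf e_3$, it is $|v_3|$.

(1) Let $n=Q^T\mathbf e_3$. The modes lie in the kernel of
$$J-\nu^2Q^TJ^2Q=(J_1-\nu^2J_1^2)I+(J_3-J_1)\big[\mathbf e_3\mathbf e_3^T-\nu^2(J_1+J_3)nn^T\big].$$
If $n\ne\pm\mathbf e_3$, the bracket has one positive, one negative and one zero eigenvalue. All modes are then simple.

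If $n=\pm\mathbf e_3$, then $KJ=I$, and the repeated frequency is $\nu=J_1^{-1/2}$ on $\mathbf e_3^\perp$. Condition (7) follows from $|\vartheta_3|<(d-c)J_1^{-1/2}$. At $Q=I$ we have $D=I$, so this bound is sharp.

(2) The matrix $KJ$ is diagonalizable with positive spectrum, so the modes satisfy $KJ\sigma=\nu\sigma$. The left side of (7) is at most $\nu|\vartheta||\sigma|^2$. At $Q=I$ every vector is a mode, and this bound is attained.

(3) A mode satisfies $(KJ\sigma)^*G(KJ\sigma)=\nu^2\sigma^*J\sigma$. Hence $|KJ\sigma|\le\nu|\sigma|\sqrt{\lambda_M(J)/\lambda_m(G)}$, which gives (7).

(4) All modes at $I$ are simple. ∎

*Remark 1:* For an axisymmetric quadrotor, only the yaw torque matters at this scale. The capacity is the net damping $d-c$ times the roll–pitch adaptation frequency. Item 4 shows that unequal roll and pitch adaptation gains can remove this instability.

### C. Beyond the Capacity

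Once the adaptation loop oscillates, the reference model can perform a small, fast coning motion. Little of that oscillation reaches the vehicle. Coning also produces a net drift [13], however, and this can hold the vehicle at a wrong attitude.

**Theorem 3.** *Let $J=jI$ and $\Gamma=\gamma I$, with no projection, and put $\mu=cd/(j\hat k)$. Fix a unit vector $n$ and an angle $\phi\in(0,\pi)$ with $\mu\sin\phi<1$. For every large $\gamma$ there is a constant torque $\theta=-Tn$, with*
$$T=\big(d-c\cos^2\tfrac\phi2\big)\sqrt{\gamma/j}+O(1),$$
*for which (1)–(2) has a periodic solution. Along these solutions, uniformly in time as $\gamma\to\infty$,*
$$e_\Omega\to0,\qquad R_d^TR\to\exp\!\big(-[\phi-\arcsin(\mu\sin\phi)]\,n^\times\big).$$

*Proof.* See Appendix D. ∎

*Remark 2:* The limiting error approaches $180^\circ$ as $\phi\to\pi$. We prove that these solutions exist, but not that they attract. They are consistent with [1], whose residual bound is not small when $|\theta|$ is of order $\sqrt\gamma$.

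### D. Removing the Limit

Following the bracket correction of [7], we transport the estimate in the same way as the torque:
$$\dot{\hat\theta}=\gamma y-\omega\times\hat\theta.\tag{9}$$

**Proposition 2.** *Let $J$ be arbitrary, and assume the gain condition of [1], $4k(d-c)\lambda_m(J)^2>cd^2\lambda_M(J)$. With (9) as the adaptation law and no projection, every $\theta\in\mathbb R^3$ is rejected for every $\gamma>0$.*

*Proof.* See Appendix E. ∎

## V. Numerical Illustration

Take $k=2$ and $d=0.25$ as in [1], together with $j=7\times10^{-3}\,\mathrm{kg\,m^2}$ and $c=0.1$. Theorem 1 then applies for all $\gamma\ge5$. Evaluating (6) gives:

| $\gamma$ | $10$ | $10^3$ | $10^6$ |
|---|---|---|---|
| $\theta_*$ (N m) | 6.9 | 57 | 1793 |

At the gain $\gamma=10^6$ simulated in [1], the threshold is far above any torque such a vehicle can produce. There the practical content of Theorem 1 is its positive half: exact tracking from almost every initialization of the vehicle and the controller. The limit becomes more restrictive as $\gamma$ decreases or $c$ approaches $d$.

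## VI. Conclusion

Transporting the uncertainty turns a constant torque into a circulatory force on the adaptation loop. Under the stated gain and projection conditions, the resulting linear threshold also decides almost global tracking. This is exact for spherical inertia, and asymptotically exact for axisymmetric inertia with scalar gain and for $\Gamma\propto J$. For triaxial inertia with scalar gain we obtain a lower bound and a semi-global result, and the exact almost global capacity remains open. Inertia mismatch, which breaks the cascade (1)–(2), is not treated.

## Appendix

The letters $C$, $w$ and $\alpha$ denote positive constants that may change between lines.

### Appendix A: From Dissipation to Tracking

Let $\chi=(e,\omega,z)$. Call $V$ *admissible* if it has the following two properties.

- $V=\kappa\Psi+\chi^TS(Q)\chi$, with $\kappa>0$ and $S$ smooth.
- For some fixed matrix $L$, $V=\kappa\Psi$ whenever $z=0$ and $\omega=Le$.

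For such $V$, consider the inequality
$$\dot V\le-w|\chi|^2.\tag{10}$$

**Lemma 1.** *Let $V$ be admissible, and use $(Q,\omega,z)$ as the state of (1).*

*(i) A bounded solution satisfying (10) for all large $t$ converges to $(Q_\infty,0,0)$, where $Q_\infty$ is $I$ or a half-turn.*

*(ii) If (10) holds near every half-turn equilibrium, then the initial states converging to such an equilibrium form a null set.*

*(iii) If (10) and $V\ge0$ hold near $(I,0,0)$, then the target is exponentially stable. Each solution of (1) converging to $(I,0,0)$ then drives (2) to the target, for every $\eta(0)$ and almost every $(E(0),\hat\omega(0))$.*

*In particular, if (10) holds everywhere and $V\to\infty$ as $|(\omega,z)|\to\infty$, then $\theta$ is rejected.*

*Proof.* (i) We use a finite-length argument of Łojasiewicz type. Since $\chi\in L^2$ and $\dot\chi$ is bounded, $\chi\to0$. By (3), $\Psi\to\Psi_\infty\in\{0,2\}$, and eventually $|\Psi-\Psi_\infty|\le|e|^2$.

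Thus $U=V-\kappa\Psi_\infty$ eventually decreases to zero and satisfies $U\le C|\chi|^2$. By (10), $U$ decays exponentially, and so does $\int_t^\infty|\chi|^2\le U/w$. The Cauchy–Schwarz inequality on unit intervals gives $\omega\in L^1$. Hence $Q$ converges.

(ii) Near the half-turn equilibrium with axis $n$, the function $U=V-2\kappa$ satisfies $|U|\le C|\chi|^2$. Let $U_2$ be its quadratic Taylor term, and let $\chi_1$ be the linear term of $\chi$. Along the linearized system,
$$|U_2|\le C|\chi_1|^2,\qquad \dot U_2\le-w|\chi_1|^2 .$$
On the curve $Q=\exp((\pi-s)n^\times)$, $\omega=Le$, $z=0$, we have $U=-\kappa(1-\cos s)$. So $U_2$ takes a negative value. Starting from such a point, $-U_2$ grows exponentially. The Jacobian therefore has an eigenvalue with positive real part.

By the center-stable manifold theorem [14, Theorem III.7], solutions that remain in a small neighborhood of this equilibrium lie on a $C^1$ manifold tangent to its center-stable subspace. That manifold has positive codimension. Finitely many such neighborhoods cover the half-turn equilibria. The preimages of these manifolds under the time-$N$ maps, $N\in\mathbb N$, are null, because those maps are locally bi-Lipschitz. Every solution converging to a half-turn equilibrium starts in one of these preimages.

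(iii) At $(I,0,0)$, the vector $\chi_1$ is a full set of linear coordinates, and the quadratic term of $V$ is nonnegative. By (10), all linearized solutions are square integrable, so the Jacobian of (1) is Hurwitz. The remaining diagonal blocks of the full Jacobian correspond to $s+a$ and $Js^2+ds+\hat k$. The target is therefore exponentially stable.

If a solution of (1) converges to $(I,0,0)$, it does so exponentially. Then $\eta\to\theta$ and $JK\hat\theta-\eta\to0$ exponentially, and $\hat\omega$ is bounded. For small $\hat c>0$ and suitable $C$ and $\alpha$, the function
$$\hat V=\hat k\Psi(E)+\tfrac12\hat\omega^TJ\hat\omega+\hat c\,\hat e\cdot\hat\omega+C\exp(-\alpha t)$$
has derivative at most $-w(|\hat e|^2+|\hat\omega|^2+\exp(-\alpha t))$. The argument of (i) shows that $\hat\omega\to0$ and that $E$ converges to $I$ or to a half-turn.

At a half-turn with axis $n$, the characteristic matrix of the reference model is $Js^2+dsI-\hat knn^T$. It is symmetric, has a negative eigenvalue at $s=0$, and is positive definite for large $s$. It is therefore singular at some $s>0$.

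Regard the $(E,\hat\omega)$-spaces as fibers over the remaining variables. The other diagonal blocks are Hurwitz, so the unstable subspace is nonzero and tangent to the fiber. After shrinking, the center-stable manifold is transverse to the fibers and meets each in a null set. The time-$N$ maps take fibers diffeomorphically to fibers. The covering argument of (ii) now applies within each fiber.

For the final assertion, all solutions are bounded, and (i) gives $V\ge\kappa\Psi_\infty\ge0$ everywhere. Apply (ii), (iii) and Fubini's theorem. ∎

### Appendix B: Proof of Theorem 1

Dividing $k,\hat k,d,c,\gamma$, all torques and the projection radii by $j$ reduces the problem to $j=1$. Define
$$\nu^2=k+\gamma,\qquad \ell=d-\frac{c\gamma}{\nu^2},\qquad q=\frac{c\gamma^3}{\nu^4}-\frac{\ell k\gamma}{2\nu^2},\qquad p=\frac q\gamma+\frac\ell2 .$$
Then $\ell>0$ and $\theta_*=\ell\nu$. From $c\gamma\ge kd$ we obtain $\ell\nu^2\le d\gamma$, and hence $k\ell\nu^2\le c\gamma^2$. Therefore $q>0$. Direct substitution gives
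$$p\gamma-q=\frac{\ell\gamma}2,\qquad d-p=\frac{qk}{\gamma^2}+\frac{\ell\nu^2}{2\gamma},\qquad k(d-p)-c\gamma+q=-\frac{2qk}\gamma.\tag{11}$$
In particular, $0<p<d$.

**Lyapunov function.** Let $\xi=z-d\omega$. By (1) and (4),
$$\dot\omega=\xi-ke,\qquad \dot\xi=-d\xi+(dk-c\gamma)e-\gamma\omega+\omega\times Q^T\theta-\lambda\gamma\hat\theta .$$
Consider
$$V=\tfrac12|\xi|^2+p\,\xi\cdot\omega+\tfrac12(\gamma+pd)|\omega|^2+q\,e\cdot\omega+\gamma(k+pc)\Psi .$$
This function is admissible with $L=0$. It tends to infinity with $(\omega,z)$, since $\gamma+pd>p^2$ and $|e|\le1$. In its derivative the terms in $\xi\cdot\omega$ and $e\cdot\omega$ cancel, leaving
$$\begin{aligned}\dot V={}&-(d-p)|\xi|^2+\big[k(d-p)-c\gamma+q\big]\xi\cdot e-qk|e|^2\\&-p\gamma|\omega|^2+q\,\omega^TD\omega+\xi\cdot(\omega\times Q^T\theta)-\lambda\gamma\,\hat\theta\cdot(\xi+p\omega).\end{aligned}$$

**Projection term.** If $\lambda>0$, then $|\hat\theta|>b$ and $\hat\theta\cdot(\omega+ce)<0$. Thus $\hat\theta\cdot\omega\le c|\hat\theta|$, and
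$$\hat\theta\cdot(\xi+p\omega)=\hat\theta\cdot z-(d-p)\,\hat\theta\cdot\omega\ge|\hat\theta|\,(b-|\theta|-cd)\ge0 .$$
So the last term of $\dot V$ is nonpositive.

**Rejection.** Using (11) and $\|D\|\le1$,
$$\begin{aligned}\dot V&\le-qk\Big|e+\frac\xi\gamma\Big|^2-\frac\ell2\Big(\frac{\nu^2}\gamma|\xi|^2+\gamma|\omega|^2\Big)+|\theta||\xi||\omega|\\&\le-qk\Big|e+\frac\xi\gamma\Big|^2-\frac{\theta_*-|\theta|}{2\nu}\Big(\frac{\nu^2}\gamma|\xi|^2+\gamma|\omega|^2\Big).\end{aligned}$$
For $|\theta|<\theta_*$ this is negative definite in $\chi$, and Lemma 1 applies.

**Instability.** The characteristic polynomial of (5) is the product of the three cubics
$$s^3+ds^2+(\nu^2+i\tau)s+c\gamma,\qquad \tau\in\{0,|\theta|,-|\theta|\}.$$
Zero is not a root. If $s$ is a purely imaginary root, the imaginary part of the equation forces $s=\pm i\nu$, and the real part then forces $|\tau|=\theta_*$. The number of roots in the right half-plane is therefore constant for $|\theta|>\theta_*$. It is positive by Proposition 1. ∎

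### Appendix C: Proof of Theorem 2

Put $\varepsilon=\gamma^{-1/2}$, $\sigma=\omega+cJ^{-1}e$, $\zeta=\varepsilon z$ and $x=(\sigma,\zeta)$. Equations (1), (3) and (4) become
$$\dot x=\varepsilon^{-1}Ax+L_1x+L_2e-(0,Gh),\tag{12}$$
where
$$Ax=(K\zeta,\,-GKJ\sigma),\qquad L_1x=\big(-J^{-1}(dI-cD)\sigma,\ \sigma\times Q^T\vartheta\big).$$
The matrices $A$, $L_1$ and $L_2$ are smooth in $(Q,\vartheta)$ and independent of $\varepsilon$. The vector $h$ is a nonnegative multiple of $\hat\theta$, and it vanishes unless $|\hat\theta|>b$. By (8),
$$|\zeta|\le2\beta,\qquad \zeta\cdot h\ge\varepsilon b_0|h|.\tag{13}$$

The matrix $A$ is invertible and skew-adjoint for the inner product $\langle x,x'\rangle=\sigma^*J\sigma'+\zeta^*G^{-1}\zeta'$. Define
$$H=\tfrac12\langle x,x\rangle,\qquad F(x)=\operatorname{Re}\langle x,L_1x\rangle .$$
The constants in Steps 1–4 do not depend on $\varepsilon$, $b_0$, the radii or $\vartheta\in\Theta$.

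**Step 1: Uniform bounds.** By (12), (13) and $c<d$,
$$\dot H\le-(d-c)|\sigma|^2+C(1+|\sigma|)-\varepsilon b_0|h|\le-\alpha H+C-\varepsilon b_0|h|.\tag{14}$$
Hence there is a constant $r_1$ such that every solution eventually satisfies $|x|\le r_1$. We choose it so that solutions with $|\omega(0)|\le r$ satisfy this for all $t\ge0$. Steps 3 and 4 take place in this region.

**Step 2: Averaging.** An eigenvector of $A$ with eigenvalue $i\nu$, $\nu>0$, has the form $x=(\sigma,\,i\nu^{-1}GKJ\sigma)$, where $(\nu,\sigma)$ is a mode. For this vector,
$$\langle x,L_1x\rangle=-\sigma^*(dI-cD)\sigma-\frac i\nu(KJ\sigma)^*(\sigma\times Q^T\vartheta).\tag{15}$$
If $\vartheta$ is damped at $Q$, then $F<0$ on these eigenvectors and on their conjugates. The long-time mean of $F(\exp(At)x)$ is the sum of the values of $F$ on the eigenspace components of $x$. This mean is therefore negative definite.

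At such a point $(Q,\vartheta)$, take the usual averaging correction (see, e.g., [15]),
$$S(x)=\int_0^T(1-t/T)\,F(\exp(At)x)\,dt.$$
Integration by parts gives
$$F(x)+\nabla S(x)\cdot Ax=\frac1T\int_0^TF(\exp(At)x)\,dt .$$
This is negative definite for large $T$. With $S$ held fixed, the left side remains negative definite at nearby $(Q,\vartheta)$.

Let $\mathcal C=\{I\}$ in case (a). In case (b), let $\mathcal C$ consist of $I$ and all half-turns. A partition of unity over the compact set $\mathcal C\times\Theta$ gives a neighborhood $\mathcal U$ of $\mathcal C$ and a quadratic form $S$, smooth in $(Q,\vartheta)$, such that
$$F(x)+\nabla_xS\cdot Ax\le-w|x|^2\qquad(Q\in\mathcal U,\ \vartheta\in\Theta).\tag{16}$$

**Step 3: Dissipation on $\mathcal U$.** Since $\dot\Psi=e\cdot\sigma-c\,e^TJ^{-1}e$, there is a smooth matrix $B(Q,\vartheta)$ with
$$\dot H+\dot\Psi\le F(x)+x\cdot Be-c\,e^TJ^{-1}e-\varepsilon b_0|h| .$$
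Define
$$V=H+\Psi+\varepsilon\big[S(x)-(A^{-1}x)\cdot Be\big].$$
We have $|\dot Q|+|\dot e|\le C(|x|+|e|)$ and $|x|\le r_1$. So the derivative of the last term of $V$ is
$$\nabla_xS\cdot Ax-x\cdot Be+O(\varepsilon)\big(|x|^2+|e|^2+|h|\big).$$
By (16), for small $\varepsilon$ and large $b_0$,
$$\dot V\le-w(|x|^2+|e|^2)\qquad(Q\in\mathcal U,\ |x|\le r_1).$$
For each fixed $\varepsilon$ this is (10). The function $V$ is admissible with $L=-cJ^{-1}$. It is nonnegative for small $\varepsilon$, because $\Psi\ge|e|^2/2$.

**Step 4: Solutions eventually stay in $\mathcal U$.** Let
$$\Phi=\Psi+\varepsilon\,e\cdot(GKJ)^{-1}\zeta+(C_1/b_0)H .$$
The middle term has derivative $-e\cdot\sigma+O(\varepsilon)(1+|h|)$. Choose $C_1$ so that the last term of (14) absorbs the contribution of $|h|$. With $\delta=\varepsilon+1/b_0$, equation (3) gives
$$|\Phi-\Psi|\le C\delta,\qquad \dot\Phi\le-\frac c{\lambda_M(J)}\Phi(2-\Phi)+C\delta .$$

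Choose $\rho\in(0,1/2)$ with $\{\Psi\le2\rho\}\subset\mathcal U$. In case (a), also require $\psi_0<2-2\rho$. In case (b), also require $\{\Psi\ge2-2\rho\}\subset\mathcal U$.

For small $\delta$, we have $|\Phi-\Psi|<\rho$, and $\dot\Phi$ is bounded above by a negative constant when $\rho\le\Phi\le2-\rho$. Thus either $\Phi\le\rho$ for all large $t$, or $\Phi>2-\rho$ for all large $t$. In case (a) the second alternative is impossible, since $\Phi(0)<2-\rho$. In both cases, $Q(t)\in\mathcal U$ for all large $t$.

Lemma 1(i) and (iii) now give (a). Adding Lemma 1(ii) and Fubini's theorem gives (b).

**Step 5: Instability.** In the coordinates $(x,e)$, the Jacobian of (1) at the target is $\varepsilon^{-1}\operatorname{diag}(A,0)+M$. Here $M$ is independent of $\varepsilon$ and has upper left block $L_1$.

The eigenvalue $i\nu$ of $A$ is semisimple. First-order perturbation theory [16, Section II.2.3] therefore gives eigenvalues $i\nu/\varepsilon+\tau+o(1)$, where $\tau$ ranges over the eigenvalues of the orthogonal compression of $L_1$ to that eigenspace.

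At $Q=I$ we have $KJ=D=I$, so (15) is real and the compression is self-adjoint. If a mode strictly reverses (7), then (15) is positive for $\sigma$ or for $\bar\sigma$. Hence some $\tau$ is positive, which proves (c). ∎

### Appendix D: Proof of Theorem 3

Normalize to $j=1$ as in Appendix B, so that $\mu=cd/\hat k$. Split each vector as $v=v_\parallel n+v_\perp$. Identify $n^\perp$ with $\mathbb C$ so that $n^\times$ acts as multiplication by $i$.

**Coning kinematics.** Let $Q(t)$ have the unit quaternion $(q_0,\ q_\parallel n+q_\perp)$, where
$$q_0+iq_\parallel=\sqrt{1-m}\,\exp(i\phi/2),\qquad q_\perp(t)=q_\perp(0)\exp(i\nu t),\qquad|q_\perp|^2=m .$$
Then $Q(t)=\exp(\nu tn^\times)Q(0)\exp(-\nu tn^\times)$, so $\omega=\nu(Q^Tn-n)$. Put $g=g_1-ig_2$, where $g_1=\frac12\sin\phi$ and $g_2=\cos^2\frac\phi2$. The quaternion rotation formula gives
$$\begin{aligned}\omega_\perp&=2\nu(q_\parallel+iq_0)q_\perp, & \omega_\parallel&=-2\nu m,\\ e_\perp&=g\,\omega_\perp/\nu, & e_\parallel&=(1-m)\sin\phi.\end{aligned}\tag{17}$$
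In particular, $|\omega_\perp|^2=4\nu^2m(1-m)$.

**Prediction system.** For $\theta=-Tn$ we have $Q^T\theta=-T(n+\omega/\nu)$. Define $\hat\theta=Q^T\theta+\dot\omega+ke+d\omega$, so that the equation for $\dot\omega$ in (1) holds. The adaptation law is then equivalent to the two equations
$$\omega_\parallel+ce_\parallel=0,\qquad i\nu\Big(-\frac T\nu+i\nu+\frac{kg}\nu+d\Big)+\gamma\Big(1+\frac{cg}\nu\Big)=0 .$$
These hold if
$$\frac m{1-m}=\frac{cg_1}\nu,\qquad \nu^3=(\gamma+kg_2)\nu+c\gamma g_1,\qquad T=d\nu+kg_1-\frac{c\gamma g_2}\nu .$$
The cubic has a unique positive root, and $\nu=\sqrt\gamma+O(1)$. This gives the stated value of $T$. It also gives $m\to0$, $2\nu m\to c\sin\phi$ and $|\omega_\perp|=O(\gamma^{1/4})$.

**Filter and reference model.** The periodic filter output satisfies
$$\eta_\parallel=\hat\theta_\parallel,\qquad (\hat\theta-\eta)_\perp=-\frac{\gamma(1+cg/\nu)}{a+i\nu}\,\omega_\perp .$$
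Seek $E$ in the same coning form, with the same $\nu$ and with parameters $\hat\phi\in[0,\pi/2]$, $\hat m$ and $\hat g$. The perpendicular part of (2) requires
$$\hat\omega_\perp=\frac{-\gamma(1+cg/\nu)}{(a+i\nu)(d+i\nu+\hat k\hat g/\nu)}\,\omega_\perp=\big(1+O(\gamma^{-1/2})\big)\omega_\perp,\tag{18}$$
uniformly in $\hat\phi$. For large $\gamma$, equations (17) and (18) determine $\hat m<1/2$ and $\hat q_\perp$ continuously in $\hat\phi$, with $\hat m=m(1+O(\gamma^{-1/2}))$.

The parallel part of (2) is
$$\hat k(1-\hat m)\sin\hat\phi-2d\nu\hat m=0 .$$
Its left side converges uniformly to $\hat k(\sin\hat\phi-\mu\sin\phi)$. By the intermediate value theorem, it has a zero $\hat\phi$ that tends to $\arcsin(\mu\sin\phi)$. This completes the periodic solution.

Since $m,\hat m\to0$, we have $EQ^T\to\exp((\hat\phi-\phi)n^\times)$ uniformly in time. Finally, (17) and (18) give $|e_\Omega|=|\hat\omega-\omega|=O(\gamma^{-1/4})$. ∎

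### Appendix E: Proof of Proposition 2

With (9), equation (4) becomes $\dot z=\gamma y-\omega\times z$. The Lyapunov function of [1],
$$V_0=\tfrac12\omega^TJ\omega+k\Psi+c\,e\cdot\omega+|z|^2/(2\gamma),$$
therefore satisfies
$$\dot V_0\le-(d-c)|\omega|^2-\frac{ck}{\lambda_M(J)}|e|^2+\frac{cd}{\lambda_m(J)}|e||\omega|\le-w(|e|^2+|\omega|^2).$$
Moreover, since $K\succeq I/\lambda_M(J)$,
$$\begin{aligned}\frac{d}{dt}(z\cdot\omega)&=z^TKz-z^TJ^{-1}(ke+d\omega)+\gamma\,y\cdot\omega\\&\ge\frac{|z|^2}{2\lambda_M(J)}-C(|e|^2+|\omega|^2).\end{aligned}$$
For small $\delta>0$, the function $V=V_0-\delta\,z\cdot\omega$ is admissible with $L=0$, tends to infinity with $(\omega,z)$, and satisfies (10) everywhere. The proof of Lemma 1 applies unchanged to the adaptation law (9). ∎
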